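\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hG}{\hat{G}}
\newcommand{\Gs}{G^{\star}}

\title{Gradient Estimation by Coded Replay of\\ Stochastic Computation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score function estimator charges each stochastic node with every cost downstream of it. Its variance is therefore often quadratic in the size of the graph, even when each node changes only a few costs on any given run. Rerunning the graph once per node, with all other random numbers held fixed, reveals what each node really changes, but takes $n$ runs for $n$ nodes. We give an estimator that uses $O(\log^2 n)$ parallel runs and one backward pass. It treats the dynamics and the costs as black boxes, has no tuning parameters, and is exactly unbiased. Its variance is at most that of the $n$-run estimator plus $O(\log^2 n)$ times a term that measures how much different nodes change the same costs. The pattern of changes may be unknown and may differ from run to run, and no smoothness or additivity is assumed. On graphs where perturbations fade, the variance is nearly linear in the size of the graph, whereas unbiased estimators that do not reuse random numbers are quadratic in the worst case. We prove that the general bound is minimax optimal up to logarithmic factors.
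\end{abstract}

\section{Introduction}

Backpropagation assigns credit according to what happened in a computation. If a unit had no effect on some term of the loss for the current input, that term sends it no signal, however many paths connect the two.

This property is lost when the computation contains discrete choices or a simulator that cannot be differentiated. Schulman, Heess, Weber and Abbeel \cite{scg} gave an unbiased gradient estimator for any such stochastic computation graph. It multiplies the score of each stochastic node by the sum of all costs that the node \emph{could} influence, according to the edges of the graph. In a long control problem, a population of interacting agents, or a model with hard attention, this may be nearly every cost. Each of $n$ nodes then receives the noise of all the others, and the variance is of order $n^2$.

The usual remedies each give something up. Discounting \cite{baxter} and truncation to a neighborhood \cite{qu} introduce bias and require knowing which costs are nearby. Critics \cite{weber} must be learned. Resampling the nodes one at a time \cite{titsias,tokui} is unbiased and assigns credit precisely, but multiplies the work by $n$. We ask whether such precision can be had in general, without bias, at nearly the cost of a single run.

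This paper makes the following contributions.
\begin{itemize}
\item We construct an unbiased estimator, \emph{coded replay}, that uses $O(\log^2 n)$ runs. We bound its variance on every graph with bounded scores, in terms of the effects of resampling single nodes (Theorem~\ref{thm:main}).
\item We deduce a variance bound that is nearly linear in the size of the graph whenever perturbations fade. This gives undiscounted policy gradients with no knowledge of the state or of the mixing time (Corollary~\ref{cor:fade}).
\item We show that the general bound is minimax optimal up to a factor $O(\log^4 n)$, even among adaptive and biased estimators (Theorem~\ref{thm:minimax}).
\item We exhibit graphs on which coded replay finds the gradient to constant relative accuracy in $O(\log^4 n)$ runs. On the same graphs, any method that does not reuse the simulator's random numbers, or that looks only at the total cost, needs $\Omega(n/\log n)$ runs (Theorem~\ref{thm:need}).
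\end{itemize}

For a practitioner the change is small. Each node gets a random binary codeword, which says in which of the extra runs it is resampled. When the values of a cost rise and fall in the pattern of a codeword, the change is attributed to that node. Repeating this on sparser and sparser subsets of the nodes corrects all mistakes in expectation. The resulting signals replace the downstream costs in the surrogate loss of \cite{scg}. Section~\ref{sec:alg} gives the procedure.

\section{Preliminaries}

\subsection{Stochastic Computation Graphs with Seeds}

A stochastic computation graph \cite{scg} is a directed acyclic graph of input, deterministic and stochastic nodes. Some scalar nodes $c_1,\dots,c_J$ are designated as costs, and we want $g=\frac{\partial}{\partial\theta}\E[\sum_j c_j]$ at a given parameter $\theta$.

Let $v_1,\dots,v_n$, with $n\ge2$, be the stochastic nodes that $\theta$ reaches without passing through another stochastic node. We call them \emph{score nodes}, and write $s_i=\frac{\partial}{\partial\theta}\log p(v_i\mid \textsc{deps}_{v_i})$, where $\textsc{deps}_{v_i}$ denotes the inputs and stochastic nodes that determine the law of $v_i$. The remaining stochastic nodes form the \emph{environment}. Their distributions need not be known, and their values need not be observed.

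In an implementation, each stochastic node is a function of its parents and of an independent random seed. Let $\xi_i$ be the seed of $v_i$, let $\omega$ collect the seeds of the environment, and let $\xi'$ be an independent copy of $\xi$. By ``the seeds'' we mean $(\omega,\xi,\xi')$.

\begin{defn}[Replay]
For $T\subseteq[n]$, the replay of $T$ is the run of the graph that uses $\xi'_i$ for $i\in T$, uses $\xi_i$ for $i\notin T$, and uses $\omega$ for the environment. Its costs are written $c_j(T)$. The main run is $T=\emptyset$.
\end{defn}

This is the usual setting of common random numbers \cite{pegasus}. Scores are always evaluated on the main run. For a random vector $X$ we write $\Var X=\E\|X-\E X\|^2$.

\subsection{Two Gradient Estimators}

Let $\hat Q_i$ be the sum of the costs that descend from $v_i$. Let $P$ be the pathwise term, the derivative of the total cost with all stochastic nodes held fixed. Theorem~1 of \cite{scg} is the identity
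\begin{equation}\label{eq:sf}
g=\E\Big[\sum_i s_i\hat Q_i+P\Big].
\end{equation}
We take it as our starting point, and assume the following throughout.

\begin{cond}[Regularity]\label{cond:reg}
Equation~\eqref{eq:sf} holds, each $s_i$ has mean zero given all seeds other than $\xi_i$, and the costs, the scores and $P$ are square integrable.
\end{cond}

The effects of resampling node $i$ alone are
\[
\Delta_{ij}=c_j(\emptyset)-c_j(\{i\}),\qquad \Delta_i=\sum_j\Delta_{ij}.
\]
The difference $\hat Q_i-\Delta_i$ does not depend on $\xi_i$, so $\E[s_i\hat Q_i]=\E[s_i\Delta_i]$. Hence
\[
\Gs=\sum_i s_i\Delta_i+P
\]
is also unbiased. We call it the \emph{exhaustive estimator}. It is a sampled form of the estimators in \cite{titsias,tokui}. A cost contributes to the signal of node $i$ only if that node changes it, but computing $\Gs$ takes $n+1$ runs.

\subsection{Simple Examples}\label{sec:simple}

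In these examples, and in our lower bounds, the score nodes are independent signs $x_i=\pm1$ with $p(x_i)\propto \exp(\theta_ix_i)$, and $\theta=0$. Thus $s_i$ is $x_i$ times the $i$th coordinate vector.

\paragraph{The shuffled graph.} Fix an unknown $b\in\{\pm1\}^n$. After the $x_i$ are drawn, the environment draws a hidden uniform permutation $\pi$ and returns $c_j=b_{\pi(j)}x_{\pi(j)}$ for $j\in[n]$. The gradient is $b$. Every cost descends from every node, although on each run it depends on only one. The estimator in \eqref{eq:sf} has variance $n(n-1)$, and $\Gs$ has variance $n$. Sampling a single term of $\Gs$ gives variance of order $n^2$, even with ideal importance weights. In all three cases, the number of runs times the variance is of order $n^2$.

\paragraph{A needle.} Let the only cost be the indicator that $x$ equals an unknown point. Suppose the main run differs from that point only at node $i$. Flipping $x_i$ changes the cost, but flipping it together with any other node does not. So the effect of resampling a group can be unrelated to the effects of its members, and no pooled experiment can find $i$ quickly. A general guarantee must therefore average over the main run.

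\section{Main Results on Coded Replay}

\subsection{The Gradient Estimator}\label{sec:est}

The construction has two parts:
\begin{enumerate}
\item a decoder, which guesses $\Delta_i$ for all nodes in a set from $O(\log n)$ replays;
\item a telescoping sum over nested random sets, which makes the guesses unbiased. This part is the recursive sketch of Braverman and Ostrovsky \cite{bo}.
\end{enumerate}

Put $L=\lceil\log_2n\rceil$ and $R=8(L+3)$. Let $B_0=[n]$, and obtain $B_{h+1}$ from $B_h$ by keeping each element independently with probability $1/2$.

At each level $h<L$, give every $i\in B_h$ a fresh uniform codeword $z_i\in\{0,1\}^R$, and replay the sets $T_r=\{i\in B_h: z_{ir}=1\}$ for $r=1,\dots,R$. Define
\begin{equation}\label{eq:guess}
a^h_{ij}=\Big(\min_{r:\,z_{ir}=0}c_j(T_r)-\max_{r:\,z_{ir}=1}c_j(T_r)\Big)_+
-\Big(\min_{r:\,z_{ir}=1}c_j(T_r)-\max_{r:\,z_{ir}=0}c_j(T_r)\Big)_+ ,
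\end{equation}
with $a^h_{ij}=0$ if $z_i$ is constant, and let $a_i^h=\sum_ja^h_{ij}$. Thus $a^h_{ij}$ is the signed gap by which the codeword separates the observed values of $c_j$.

At level $L$, replay each $i\in B_L$ alone and set $a^L_i=\Delta_i$. With $a_i^{-1}=0$, the signals and the estimator are
\begin{equation}\label{eq:est}
\hA_i=\sum_{h\le L:\ i\in B_h}2^h\,(a_i^h-a_i^{h-1}),\qquad \hG=\sum_is_i\hA_i+P.
\end{equation}

To state the variance bound we need one more quantity.

\begin{defn}[Interference]
The total effect of node $i$, and the overlap of nodes $i$ and $i'$, are
\[
D_i=\sum_j|\Delta_{ij}|,\qquad C_{ii'}=\sum_j\min\big(|\Delta_{ij}|,|\Delta_{i'j}|\big).
\]
The interference of the graph is $\Phi=\sum_i\Phi_i$, where $\Phi_i=\sum_{i'}\E[D_i\,C_{ii'}]$.
\end{defn}

Since $C_{ii}=D_i$, we have $\Phi\ge\sum_i\E D_i^2$. Two distinct nodes contribute only when they change the same cost on the same run.

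\begin{theorem}\label{thm:main}
The estimator $\hG$ uses at most $LR+2$ runs in expectation, all of which are chosen before any cost is observed. It satisfies $\E[\hA_i\mid\text{seeds}]=\Delta_i$ for every $i$, and $\E\hG=g$. If $\|s_i\|\le\sigma$ for all $i$, then
\[
\Var\hG\ \le\ \Var\Gs+10\,LR\,\sigma^2\,\Phi .
\]
\end{theorem}
\noindent\textbf{Proof}: See Appendix~\ref{app:proofs}.

\medskip
The estimator resamples many nodes at once, yet $\Phi$ involves only the effects of resampling one. No assumption on interactions is needed, because every replay has the same law as the main run. If resampling $i'$ alters the effect of $i$, then the two nodes overlap on one of the four runs involved, and that run is counted in $\Phi$. Note also that the bound does not depend on how the nodes share parameters.

\begin{corollary}\label{cor:sparse}
Suppose that $\|s_i\|\le\sigma$ and that, almost surely, each cost $c_j$ has at most $k$ nodes $i$ with $\Delta_{ij}\ne0$. Then
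\[
\Var\hG\le\Var\Gs+10\,LR\,k\,\sigma^2\sum_i\E D_i^2 .
\]
\end{corollary}
\noindent This holds because $\sum_{i'}C_{ii'}\le kD_i$. The $k$ nodes may vary from run to run, and $k$ need not be known. On the shuffled graph we obtain variance $O(n\log^2n)$ from $O(\log^2n)$ runs.

\subsection{Surrogate Loss Functions}

If the signals $\hA_i$ and the sampled values of the stochastic nodes are held constant, then $\hG$ is the derivative of
\begin{equation}\label{eq:surr}
\mathcal L=\sum_i\hA_i\log p(v_i\mid\textsc{deps}_{v_i})+\sum_jc_j .
\end{equation}
This is the surrogate loss of \cite{scg} with $\hA_i$ in place of $\hat Q_i$. Only the main run is differentiated.

\subsection{Losses That Are Not Sums}\label{sec:nonadd}

Suppose instead that $c=(c_1,\dots,c_J)$ is a vector of observed nodes, and that the loss is a known function $f(c)$ with $|f(y)-f(y')|\le\|y-y'\|_1$. Assume Condition~\ref{cond:reg} for this loss, with each $c_j$ square integrable. Set
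\[
\Delta_i=f(c(\emptyset))-f(c(\{i\})),\qquad a_i^h=f(c(\emptyset))-f\big(c(\emptyset)-(a^h_{ij})_j\big)\quad (h<L).
\]
Theorem~\ref{thm:main} then holds with the same $\Phi$, since its proof uses the guesses only through the inequality $|a_i^h-\Delta_i|\le\sum_j|a^h_{ij}-\Delta_{ij}|$. This variant makes $O(n)$ evaluations of $f$ in expectation and no additional runs.

\section{Variance Reduction and Its Limits}

\subsection{Graphs with Fading Influence}

Suppose the graph has $N$ stochastic nodes in all. When the seed of stochastic node $a$ is resampled, let $\delta_{aj}$ be the root mean square change in $c_j$, and let $\delta'_{ai}$ be the root mean square change in $s_i/\sigma$. These are Wu's physical dependence coefficients \cite{wu}.

\begin{cond}[Fading Influence]\label{cond:fade}
The costs lie in $[0,1]$, $\|s_i\|\le\sigma$, and $P=0$. For some $\kappa\ge1$, every stochastic node $a$ and every cost $c_j$ satisfy
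\[
\sum_{j'}\sqrt{\delta_{aj'}}\le\kappa,\qquad\sum_i\sqrt{\delta'_{ai}}\le\kappa,\qquad\sum_i\sqrt{\delta_{ij}}\le\kappa .
\]
\end{cond}

For example, a time series that forgets perturbations exponentially, on a time scale $\tau\ge1$, has $\kappa=O(\tau)$. See Appendix~\ref{app:ex}.

\begin{corollary}\label{cor:fade}
Under Condition~\ref{cond:fade}, $\ \Var\hG\le\sigma^2\big(18\,\kappa^4N+10\,LR\,\kappa^3n\big)$.
\end{corollary}
\noindent\textbf{Proof}: See Appendix~\ref{app:proofs}.

\subsection{Lower Bounds}

In this section an estimator learns about the graph only by running it. It may be randomized and adaptive, and it may set the score nodes to any values it likes. In particular, it may perturb $\theta$.

The first result shows that the term $\Phi$ is necessary. It applies to any profile of effect sizes $w_i$, and to any division of the nodes into groups that share a cost.

\begin{theorem}\label{thm:minimax}
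Let $S_1,\dots,S_J$ partition $[n]$, let $w_1,\dots,w_n>0$, and put $\Psi=\sum_j(\sum_{i\in S_j}w_i)^2$. For every $m\ge\max_j|S_j|$ there is a distribution over graphs, each with $\sigma=1$ and $\Var\Gs\le\Phi$, with the following properties. The average of $\Phi$ is at most $4\Psi$. Every estimator that uses at most $m$ runs in expectation, with or without replay, has average mean squared error at least $\Psi/(4m)$.
\end{theorem}
\noindent\textbf{Proof}: See Appendix~\ref{app:proofs}.

\medskip
For $m\ge LR+2$, averaging independent copies of $\hG$ achieves error $O(\Psi\log^4n/m)$ on these graphs. Groups of size $k$ show that the factor $k$ in Corollary~\ref{cor:sparse} cannot be removed.

The second result shows that both replay and the separate costs are needed. An estimator is \emph{without replay} if every run uses fresh, unobserved environment seeds.

\begin{theorem}\label{thm:need}
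\begin{enumerate}
\item[(a)] Suppose an estimator either is without replay or observes only the total cost of each run. If it uses at most $m$ runs and has mean squared error at most $n/8$ on every shuffled graph, then $m\ge(0.18\,n-1)/\log_2(n+1)$. Coded replay reaches this error with $O(\log^4n)$ runs in expectation.
\item[(b)] Suppose an estimator without replay uses at most $m$ runs, and is unbiased on all graphs that satisfy Condition~\ref{cond:fade} with $N=2n$, $\sigma=1$ and $\kappa=2$. Then its variance is at least $n^2/(4m)$ on one of them.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof}: See Appendix~\ref{app:proofs}.

\medskip
Part (b) covers the estimator \eqref{eq:sf} with any baselines. Part (a) also covers methods that restart from a saved intermediate state, because in the shuffled graph a restart either redraws $\pi$ or repeats a whole run.

\section{Algorithms}\label{sec:alg}

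Equation~\eqref{eq:guess} need not be evaluated for every pair of a node and a cost. Once the $R$ values of a cost are sorted, only the $R-1$ cuts between neighbors can give a positive gap, and each cut determines a codeword and its complement. Algorithm~\ref{alg:main} accumulates the gaps in a hash table. A codeword fits in $O(1)$ machine words, so decoding takes expected time $O(n+JLR\log R)$ in total. All the replays can be executed in parallel.

\begin{algorithm}[h]
\caption{Coded Replay Gradient Estimator}\label{alg:main}
\begin{algorithmic}
\State Draw $\omega,\xi,\xi'$ and execute the main run
\State $B\gets[n]$; \ $\hA_i\gets0$ and $a_i\gets0$ for all $i$
\For{$h=0,\dots,L-1$}
  \State Draw $z_i\in\{0,1\}^R$ for $i\in B$; replay $T_r=\{i\in B:z_{ir}=1\}$ for $r=1,\dots,R$
  \State $\textsc{Table}\gets$ empty table with default value $0$
  \For{each cost $c_j$ and each pair $u<u'$ of consecutive distinct values among $c_j(T_1),\dots,c_j(T_R)$}
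    \State $y\gets(\ind[c_j(T_r)\le u])_{r\le R}$
    \State Add $u'-u$ to $\textsc{Table}[y]$, and subtract it from $\textsc{Table}[\text{complement of }y]$
  \EndFor
  \For{$i\in B$}
    \State $\hA_i\gets\hA_i+2^h(\textsc{Table}[z_i]-a_i)$; \ $a_i\gets\textsc{Table}[z_i]$
  \EndFor
  \State Delete each element of $B$ independently with probability $1/2$
\EndFor
\For{$i\in B$}
  \State Replay $\{i\}$; \ $\hA_i\gets\hA_i+2^L(\Delta_i-a_i)$
\EndFor
\State \Return the gradient of \eqref{eq:surr}, by backpropagation
\end{algorithmic}
\end{algorithm}

\section{Related Work}

Score function estimators go back to Glynn \cite{glynn} and Williams \cite{williams}. Schulman et al.\ \cite{scg} stated them for general graphs, and Weber et al.\ \cite{weber} developed baselines and critics in that setting. Other methods use the internal form of a network of stochastic units \cite{psa,chung}, or branch from stored states \cite{vineppo,epig}.

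The closest work resamples or enumerates one node at a time. It includes measure-valued derivatives \cite{pflug}, local expectation gradients \cite{titsias}, and the estimator of Tokui and Sato \cite{tokui}. The cost of the $n$ reruns is usually avoided by following a single random alternative \cite{arya,kunes}, or by changing many nodes together and using the total cost \cite{arm,disarm}. On the shuffled graph both choices fall under Theorem~\ref{thm:need}(a). When the simulator's state is visible, a rerun can also be stopped once it merges with the main run. Coded replay needs neither a visible state nor exact merging. We know of no earlier black-box estimator that is unbiased on all graphs and has a guarantee like Corollary~\ref{cor:sparse} or Corollary~\ref{cor:fade}.

Perturbing many inputs together is the classical way to compute a sparse Jacobian, whether its pattern is known \cite{cpr} or not \cite{mitev}. Sparse recovery has been used in the same way for zeroth-order optimization \cite{wang}. These methods take small steps on smooth functions, so that effects add up. Discrete nodes do not allow small steps, and Lemma~\ref{lem:persist} below is our substitute for additivity.

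Several ingredients come from elsewhere. Identifying an item by a random codeword is standard in group testing \cite{du}. The telescoping sum in \eqref{eq:est}, and the martingale calculation in Lemma~\ref{lem:tele}, come from streaming algorithms \cite{iw,bo}. The principle that functions of low sensitivity simplify on random subcubes is familiar in Boolean analysis \cite{gsw}. What we add is the analysis of the decoder \eqref{eq:guess} for arbitrary vector-valued functions of independent seeds, the resulting gradient estimator, and the lower bounds.

\section{Conclusion}

When a stochastic computation graph can be replayed, the price of an unbiased gradient is governed by the effects that nodes actually have on costs. These effects do not have to be known or learned in advance, and polylogarithmically many runs suffice to exploit them.

The guarantee depends on the coupling that the seeds provide. If resampling any node scrambles the outcome, $\Phi$ is large and the score function estimator can be better. For the parity of $n$ signs, for instance, $\Phi$ is of order $n^2$, while the estimator \eqref{eq:sf} has variance $n$. Since the gradient is linear in the costs, such costs can be left to \eqref{eq:sf} and the others handled by coded replay. Our optimality result is minimax and does not concern each individual graph. We have not optimized the logarithmic factors or tested the method empirically.

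{\small
\begin{thebibliography}{99}
\bibitem{arya} G.~Arya, M.~Schauer, F.~Sch\"afer, and C.~Rackauckas. Automatic differentiation of programs with discrete randomness. In \emph{NeurIPS}, 2022.
\bibitem{baxter} J.~Baxter and P.~L. Bartlett. Infinite-horizon policy-gradient estimation. \emph{JAIR}, 15, 2001.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bo} V.~Braverman and R.~Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. In \emph{APPROX-RANDOM}, 2013.
\bibitem{chung} S.~Chung. Unbiased weight maximization. arXiv:2307.13270, 2023.
\bibitem{cpr} A.~R. Curtis, M.~J.~D. Powell, and J.~K. Reid. On the estimation of sparse Jacobian matrices. \emph{J. Inst. Math. Appl.}, 13, 1974.
\bibitem{disarm} Z.~Dong, A.~Mnih, and G.~Tucker. DisARM: An antithetic gradient estimator for binary latent variables. In \emph{NeurIPS}, 2020.
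\bibitem{du} D.-Z. Du and F.~K. Hwang. \emph{Combinatorial Group Testing and Its Applications}. World Scientific, 2000.
\bibitem{glynn} P.~W. Glynn. Likelihood ratio gradient estimation for stochastic systems. \emph{Comm. ACM}, 33, 1990.
\bibitem{gsw} P.~Gopalan, R.~A. Servedio, and A.~Wigderson. Degree and sensitivity: Tails of two distributions. In \emph{CCC}, 2016.
\bibitem{mitev} A.~Griewank and C.~Mitev. Detecting Jacobian sparsity patterns by Bayesian probing. \emph{Math. Programming}, 93, 2002.
\bibitem{iw} P.~Indyk and D.~Woodruff. Optimal approximations of the frequency moments of data streams. In \emph{STOC}, 2005.
\bibitem{vineppo} A.~Kazemnejad et al. VinePPO: Refining credit assignment in RL training of LLMs. arXiv:2410.01679, 2024.
\bibitem{epig} N.~Khomich, L.~Hermansson, and I.~Hakimi. EPIG-Tree: Compute-optimal branching for gradient-efficient reinforcement learning. arXiv:2609.20004, 2026.
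\bibitem{kunes} R.~Z. Kunes, M.~Yin, M.~Land, D.~Haviv, D.~Pe'er, and S.~Tavar\'e. Gradient estimation for binary latent variables via gradient variance clipping. arXiv:2208.06124, 2022.
\bibitem{pegasus} A.~Y. Ng and M.~I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In \emph{UAI}, 2000.
\bibitem{pflug} G.~Ch. Pflug. \emph{Optimization of Stochastic Models}. Kluwer, 1996.
\bibitem{qu} G.~Qu, A.~Wierman, and N.~Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. In \emph{L4DC}, 2020.
\bibitem{scg} J.~Schulman, N.~Heess, T.~Weber, and P.~Abbeel. Gradient estimation using stochastic computation graphs. In \emph{NIPS}, 2015.
\bibitem{psa} A.~Shekhovtsov, V.~Yanush, and B.~Flach. Path sample-analytic gradient estimators for stochastic binary networks. In \emph{NeurIPS}, 2020.
\bibitem{tal} A.~Tal. Tight bounds on the Fourier spectrum of $\mathrm{AC}^0$. In \emph{CCC}, 2017.
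\bibitem{titsias} M.~K. Titsias and M.~L\'azaro-Gredilla. Local expectation gradients for black box variational inference. In \emph{NIPS}, 2015.
\bibitem{tokui} S.~Tokui and I.~Sato. Evaluating the variance of likelihood-ratio gradient estimators. In \emph{ICML}, 2017.
\bibitem{wang} Y.~Wang, S.~Du, S.~Balakrishnan, and A.~Singh. Stochastic zeroth-order optimization in high dimensions. In \emph{AISTATS}, 2018.
\bibitem{weber} T.~Weber, N.~Heess, L.~Buesing, and D.~Silver. Credit assignment techniques in stochastic computation graphs. In \emph{AISTATS}, 2019.
\bibitem{williams} R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning}, 8, 1992.
\bibitem{wu} W.~B. Wu. Nonlinear system theory: Another look at dependence. \emph{PNAS}, 102, 2005.
\bibitem{arm} M.~Yin and M.~Zhou. ARM: Augment-REINFORCE-merge gradient for stochastic binary networks. In \emph{ICLR}, 2019.
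\end{thebibliography}
}

\appendix

\section{Proofs}\label{app:proofs}

We write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.

\subsection*{Theorem 1}

There is one main run, there are $LR$ coded replays, and $\E|B_L|=n2^{-L}\le1$. None of the replayed sets depends on a cost. Every replay has the law of the main run, so the guesses and signals are square integrable.

The proof has three steps. We first reduce the variance to the errors of the guesses. We then show that the effect of a node mostly survives when a sparse set of other nodes is resampled. Finally we show that the decoder recovers the part that survives.

\begin{lemma}\label{lem:tele}
Given the seeds, the variables $\hA_i-\Delta_i$ have mean zero and are pairwise uncorrelated. Moreover,
\[
\E(\hA_i-\Delta_i)^2=\sum_{h<L}2^h\,\E\big[(a_i^h-\Delta_i)^2\bigm| i\in B_h\big].
\]
\end{lemma}

\begin{proof}
Generate the sets from independent uniform signs $\epsilon_i^h$, by $B_{h+1}=\{i\in B_h:\epsilon^h_i=-1\}$. Put $I_i^h=2^h\ind[i\in B_h]$, so that $I_i^h-I_i^{h+1}=\epsilon_i^hI_i^h$. Put $e_i^h=a_i^h-\Delta_i$ for $i\in B_h$, and $e_i^h=0$ otherwise. Since $e_i^L=0$, summation by parts in \eqref{eq:est} gives
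\[
\hA_i-\Delta_i=\sum_{h<L}(I_i^h-I_i^{h+1})\,e_i^h=\sum_{h<L}\epsilon_i^h\,I_i^h\,e_i^h .
\]
The factor $I_i^he_i^h$ is determined by the seeds, the codewords, and the signs at levels below $h$. So each term has conditional mean zero. In a product of the terms with indices $(i,h)\ne(i',h')$, where $h\ge h'$, the sign $\epsilon_i^h$ is independent of all other factors. So distinct terms are conditionally orthogonal. The formula follows from $\Pr(i\in B_h)=2^{-h}$.
\end{proof}

Since $\hG=\Gs+\sum_is_i(\hA_i-\Delta_i)$, and $\Gs$ and the $s_i$ are functions of the seeds, we get $\E\hG=\E\Gs=g$. When $\|s_i\|\le\sigma$ we also get
\begin{equation}\label{eq:decomp}
\Var\hG=\Var\Gs+\sum_i\E\big[\|s_i\|^2(\hA_i-\Delta_i)^2\big]\le\Var\Gs+\sigma^2\sum_i\E(\hA_i-\Delta_i)^2 .
\end{equation}

\paragraph{Swapping.} For a fixed $V\subseteq[n]$, exchanging $\xi_i$ with $\xi'_i$ for all $i\in V$ preserves the law of the seeds. It turns $c_j(T)$ into $c_j(T\triangle V)$ for all $j$ and $T$, where $\triangle$ is the symmetric difference. We call this \emph{swapping $V$}.

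\paragraph{Effects as sets.} Fix a node $i$. Let $\mu$ be the measure on $[J]\times\mathbb R\times\{+,-\}$ that is Lebesgue measure on each of the $2J$ lines. For $U\subseteq[n]\setminus\{i\}$, define
\[
Y(U)=\{(j,u,+):c_j(U\cup\{i\})<u<c_j(U)\}\ \cup\ \{(j,u,-):c_j(U)<u<c_j(U\cup\{i\})\}.
\]
This set records the thresholds that each cost crosses, and in which direction, when $i$ is resampled in addition to $U$. We have $\mu(Y(\emptyset))=D_i$. Also, $\Delta_{ij}$ is the integral of the sign coordinate over the part of $Y(\emptyset)$ with first coordinate $j$. Write $Y^2(U)=Y(U)\times Y(U)$ and $\mu_2=\mu\otimes\mu$.

\begin{lemma}\label{lem:persist}
Let $U\subseteq[n]\setminus\{i\}$ be a random set, independent of the seeds, that contains each $i'\ne i$ with probability $q$. Then
\[
\E\,\mu_2\big(Y^2(U)\setminus Y^2(\emptyset)\big)=\E\,\mu_2\big(Y^2(\emptyset)\setminus Y^2(U)\big)\le4q\,\Phi_i .
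\]
\end{lemma}

\begin{proof}
The equality follows by conditioning on $U$ and swapping $U$.

For the inequality, first consider a single node $i'\ne i$. If a point $(j,u,\pm)$ of $Y(\emptyset)$ is not in $Y(\{i'\})$, then one endpoint of its interval has moved to $u$ or past it. That is, $u$ lies weakly between $c_j(\emptyset)$ and $c_j(\{i'\})$, or weakly between $c_j(\{i\})$ and $c_j(\{i,i'\})$. The interval itself has length $|\Delta_{ij}|$. Therefore
\[
\mu\big(Y(\emptyset)\setminus Y(\{i'\})\big)\le C_{ii'}+C'_{ii'},\qquad
C'_{ii'}=\sum_j\min\big(|\Delta_{ij}|,\,|c_j(\{i\})-c_j(\{i,i'\})|\big).
\]
Swapping $\{i\}$ leaves each $|\Delta_{ij}|$ unchanged and exchanges $C_{ii'}$ with $C'_{ii'}$, so $\E[D_iC'_{ii'}]=\E[D_iC_{ii'}]$. A pair in $Y^2(\emptyset)\setminus Y^2(\{i'\})$ has both points in $Y(\emptyset)$ and at least one outside $Y(\{i'\})$. Hence
\begin{equation}\label{eq:one}
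\E\,\mu_2\big(Y^2(\emptyset)\setminus Y^2(\{i'\})\big)\le2\,\E\big[D_i(C_{ii'}+C'_{ii'})\big]=4\,\E[D_iC_{ii'}].
\end{equation}

Now fix $U=\{i_1,\dots,i_p\}$, and let $V_t=\{i_1,\dots,i_t\}$ with $V_0=\emptyset$. Then
\[
Y^2(\emptyset)\setminus Y^2(U)\subseteq\bigcup_{t=1}^p\big(Y^2(V_{t-1})\setminus Y^2(V_t)\big).
\]
Swapping $V_{t-1}$ turns the $t$th set into $Y^2(\emptyset)\setminus Y^2(\{i_t\})$. By \eqref{eq:one}, the expected measure of the left side is at most $4\sum_{i'\in U}\E[D_iC_{ii'}]$. Averaging over $U$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:guess}
For every $i$ and every $h<L$,
\[
\E\Big[\Big(\sum_j|a^h_{ij}-\Delta_{ij}|\Big)^2\Bigm| i\in B_h\Big]
\le4\Big((2R+8)\,2^{-h}\Phi_i+2^{1-R}\,\E D_i^2+16R^2\,2^{-R/2}\,n\Phi\Big).
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $i\in B_h$. Let $U_r=T_r\setminus\{i\}$. The seeds, the codeword $z_i$, and the family $(U_r)_r$ are independent. Each $U_r$ contains each $i'\ne i$ with probability $q=2^{-h-1}$. Write $Y_0=Y(\emptyset)$ and $Y_r=Y(U_r)$ for $r=1,\dots,R$.

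If $z_i$ is constant, let $M=\emptyset$. Otherwise let $M$ consist of the points $(j,u,+)$ such that, for every $r$,
\begin{equation}\label{eq:match}
c_j(U_r)>u\ \text{ if }z_{ir}=0,\qquad c_j(U_r\cup\{i\})<u\ \text{ if }z_{ir}=1,
\end{equation}
together with the points $(j,u,-)$ that satisfy the reversed inequalities. By \eqref{eq:guess}, $a^h_{ij}$ is the integral of the sign coordinate over the part of $M$ with first coordinate $j$. Thus $\sum_j|a^h_{ij}-\Delta_{ij}|\le\mu(M\triangle Y_0)$.

A point lies in $Y_r$ exactly when it meets its $r$th requirement for both values of $z_{ir}$. In particular, $\bigcap_{r\ge1}Y_r\subseteq M$ unless $z_i$ is constant. Define
\begin{align*}
F_0&=\{\text{points of }Y_0\text{ missing from at least one of }Y_1,\dots,Y_R\},\\
F_1&=\{\text{points outside }Y_0\text{ that lie in at least }R/2\text{ of }Y_1,\dots,Y_R\},\\
F_2&=\{\text{points of }M\text{ that lie in fewer than }R/2\text{ of }Y_1,\dots,Y_R\}.
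\end{align*}
Then
\begin{equation}\label{eq:four}
\mu(M\triangle Y_0)\le D_i\,\ind[z_i\text{ is constant}]+\mu(F_0)+\mu(F_1)+\mu(F_2).
\end{equation}
The first term has second moment $2^{1-R}\E D_i^2$. We bound the other three in turn.

\emph{Effects that are lost.} We have $F_0\times F_0\subseteq\bigcup_r(Y^2(\emptyset)\setminus Y^2(U_r))$. Lemma~\ref{lem:persist} gives
\[
\E\,\mu(F_0)^2\le4qR\,\Phi_i=2R\,2^{-h}\Phi_i .
\]

\emph{Effects that are gained.} We have $\mu(F_1)\le\frac2R\sum_r\mu(Y_r\setminus Y_0)$, and $\mu(Y_r\setminus Y_0)^2\le\mu_2(Y^2(U_r)\setminus Y^2(\emptyset))$. Jensen's inequality and Lemma~\ref{lem:persist} give
\[
\E\,\mu(F_1)^2\le16q\,\Phi_i=8\cdot2^{-h}\Phi_i .
\]

\emph{Chance matches.} Let $\mathcal T$ be the list of the $2R$ sets $U_r$ and $U_r\cup\{i\}$. Let $W$ be the set of points $(j,u,\pm)$ with $\min_{T\in\mathcal T}c_j(T)\le u\le\max_{T\in\mathcal T}c_j(T)$. Then $M\subseteq W$, and $W$ does not depend on $z_i$.

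Condition on the seeds and on the $U_r$. A point outside $Y_r$ meets its $r$th requirement for at most one value of $z_{ir}$. So a point that lies in fewer than $R/2$ of the $Y_r$ belongs to $M$ with conditional probability at most $2^{-R/2}$. By Fubini's theorem,
\[
\E\,\mu(F_2)^2\le\E[\mu(W)\,\mu(F_2)]\le2^{-R/2}\,\E\,\mu(W)^2 .
\]
To bound the right side, fix a set $T$, add its elements one at a time, and swap as in Lemma~\ref{lem:persist}. The triangle and Cauchy--Schwarz inequalities give
\[
\Big\|\sum_j|c_j(T)-c_j(\emptyset)|\Big\|_{L^2}\le\sum_{i'\in T}\|D_{i'}\|_{L^2}\le\sqrt{n\Phi}.
\]
Since $\mu(W)\le2\sum_{T\in\mathcal T}\sum_j|c_j(T)-c_j(\emptyset)|$, we obtain $\E\,\mu(W)^2\le16R^2n\Phi$.

The lemma follows from \eqref{eq:four}, because the square of a sum of four terms is at most four times the sum of their squares.
\end{proof}

We now combine Lemmas~\ref{lem:tele} and~\ref{lem:guess}. Using $\sum_{h<L}2^h\le2^L$, $n\le2^L$ and $\sum_i\E D_i^2\le\Phi$, we get
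\[
\sum_i\E(\hA_i-\Delta_i)^2\le4\Big(L(2R+8)+2^{L+1-R}+16R^2\,2^{3L-R/2}\Big)\Phi .
\]
With $R=8(L+3)$ and $L\ge1$, the second term in parentheses is at most $1$, and the third equals $(L+3)^22^{-L-2}\le2$. The whole expression is at most $(8LR+44L)\Phi\le10LR\,\Phi$, since $R\ge32$. Substituting in \eqref{eq:decomp} proves the theorem. \qed

\subsection*{Corollary 2}

We have $\|\Delta_{ij}\|_{L^2}=\delta_{ij}\le1$. By the Cauchy--Schwarz inequality and $\min(x,y)\le\sqrt{xy}$,
\[
\Phi_i\le\sum_{j'}\delta_{ij'}\sum_{j}\sum_{i'}\min(\delta_{ij},\delta_{i'j})\le\kappa\sum_j\sqrt{\delta_{ij}}\sum_{i'}\sqrt{\delta_{i'j}}\le\kappa^3 .
\]
So $\Phi\le\kappa^3n$, and it remains to bound $\Var\Gs$.

The estimator $\Gs=\sum_{i,j}s_i\Delta_{ij}$ is a function of $N$ independent variables: the environment seeds and the pairs $(\xi_i,\xi'_i)$. Use a tilde for the result of replacing variable $a$ by an independent copy. The Efron--Stein inequality \cite[Theorem~3.1]{blm}, applied to each coordinate, bounds $\Var\Gs$ by half the sum over $a$ of $\|\Gs-\tilde G^\star\|_{L^2}^2$.

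For $i\ne a$, the four terms of $\Delta_{ij}-\tilde\Delta_{ij}$ can be paired in two ways, which gives
\[
\|\Delta_{ij}-\tilde\Delta_{ij}\|_{L^2}\le2\min(\delta_{ij},\delta_{aj})\le2\sqrt{\delta_{ij}\delta_{aj}} .
\]
Since $|\tilde\Delta_{ij}|\le1$ and $\|s_i-\tilde s_i\|\le2\sigma$, we also have
\[
\|(s_i-\tilde s_i)\tilde\Delta_{ij}\|_{L^2}\le\sigma\min(2\delta_{ij},\delta'_{ai})\le2\sigma\sqrt{\delta_{ij}\delta'_{ai}} .
\]
Write $s_i\Delta_{ij}-\tilde s_i\tilde\Delta_{ij}=s_i(\Delta_{ij}-\tilde\Delta_{ij})+(s_i-\tilde s_i)\tilde\Delta_{ij}$, and sum over $j$ and $i\ne a$. By Condition~\ref{cond:fade}, the total has $L^2$ norm at most $4\sigma\kappa^2$. The terms with $i=a$, if there are any, add at most $2\sigma\kappa$. Therefore $\Var\Gs\le\frac N2(6\sigma\kappa^2)^2=18\sigma^2\kappa^4N$. Now apply Theorem~\ref{thm:main}. \qed

\subsection*{Theorem 2}

Let $K=\lceil25m\rceil$. Draw independent standard normal variables $\nu_i$ and $\gamma_{ti}$, for $i\in[n]$ and $t\in[K]$. They define a graph whose environment seed $t$ is uniform on $[K]$ and whose costs are
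\[
c_j=\sum_{i\in S_j}w_i(\nu_i+\gamma_{ti})\,x_i .
\]
Its gradient is $g_i=w_i\nu_i+\frac{w_i}K\sum_t\gamma_{ti}$.

The scores are orthonormal, so $\Var\Gs\le\sum_i\E\Delta_i^2\le\Phi$. From here on, expectations include the draw of the graph. Then $\|D_i\|_{L^2}=2w_i$. Nodes in different groups do not overlap, so the average of $\Phi$ is at most $\sum_j\E(\sum_{i\in S_j}D_i)^2\le4\Psi$.

We may let the estimator choose $t$ and $x$ in each run. Suppose it makes $m_t$ runs with seed $t$, and $m'=\sum_tm_t$ runs in all. Fix a group $S_j$, and restrict all vectors to it. The runs with seed $t$ reveal $\Pi_t(\nu+\gamma_t)$, where $\Pi_t$ is the orthogonal projection onto the span of the queried vectors $(w_ix_i)_i$. Its rank is at most $m_t$.

The queries and the decision to stop depend only on earlier observations and on independent randomness. So the posterior is the same as for a fixed design. The groups remain independent, and within $S_j$ the vector $\nu$ is Gaussian with precision matrix $\Lambda=I+\sum_t\Pi_t$. The trace of $\Lambda$ is at most $|S_j|+m'$. Using $(\Lambda^{-1})_{ii}\ge1/\Lambda_{ii}$ and the Cauchy--Schwarz inequality,
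\[
\sum_{i\in S_j}w_i^2(\Lambda^{-1})_{ii}\ge\sum_{i\in S_j}\frac{w_i^2}{\Lambda_{ii}}\ge\frac{(\sum_{i\in S_j}w_i)^2}{|S_j|+m'} .
\]
Sum over $j$ and apply Jensen's inequality, with $\E m'\le m$ and $|S_j|\le m$. Every estimator $\hat g$ then has $\E\|\hat g-(w_i\nu_i)_i\|^2\ge\Psi/(2m)$. Also $\E\|g-(w_i\nu_i)_i\|^2=\sum_iw_i^2/K\le\Psi/(25m)$. Since $1/\sqrt2-1/5\ge1/2$, the triangle inequality gives $\E\|\hat g-g\|^2\ge\Psi/(4m)$. \qed

\subsection*{Theorem 3}

\emph{(a)} The total cost of a run is $\langle b,x\rangle$, which takes at most $n+1$ values. Without replay, the cost vector is a uniformly random vector of signs with this sum, so it can be simulated from the sum. In both cases we may assume that the estimator sees only the sums.

Once its internal randomness is fixed, the estimator has at most $(n+1)^m$ possible outputs. If $\|\hat g-b\|^2\le n/4$, then $b$ differs from the sign vector of $\hat g$ in at most $n/4$ places. There are at most $2^{0.82n}$ such $b$, because the binary entropy of $1/4$ is below $0.82$. For uniform $b$, Markov's inequality gives $\|\hat g-b\|^2\le n/4$ with probability at least $1/2$. Hence $(n+1)^m2^{0.82n}\ge2^{n-1}$, which is the stated bound.

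On a shuffled graph $\Var\Gs=n$ and $\Phi=2n$. By Theorem~\ref{thm:main}, the average of $8(1+20LR)$ independent copies of $\hG$ has mean squared error at most $n/8$.

\medskip\noindent
\emph{(b)} Let the environment seeds $u_1,\dots,u_n$ be uniform on $[0,1]$. For $\beta\in\mathbb R^n$ near $0$, let
\[
c_j=\ind\big[u_j<\tfrac12+\langle\beta,x\rangle/n\big],\qquad j\in[n].
\]
The gradient is $\beta$. Resampling $u_j$ affects only $c_j$, with coefficient at most $1$. Resampling $x_i$ affects only its own score, with coefficient $\sqrt2$, and its coefficients on the costs tend to $0$ with $\beta$. So Condition~\ref{cond:fade} holds with $\kappa=2$ for all $\beta$ in a neighborhood of $0$.

At $\beta=0$, whatever $x$ is chosen, one run carries Fisher information $n\cdot4/n^2=4/n$ about $\beta_i$. So the transcript of at most $m$ runs carries at most $4m/n$. The transcript takes finitely many values, with probabilities that are polynomial in $\beta$, and the law of the output given the transcript does not depend on $\beta$. The Cram\'er--Rao inequality therefore applies, and gives $\Var\hat g_i\ge n/(4m)$ at $\beta=0$. Summing over $i$ completes the proof. \qed

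\section{Examples}\label{app:ex}

\subsection{Policy Gradients in Reinforcement Learning}

\paragraph{POMDPs.} Consider an episode of $n$ steps, with one action seed, one environment seed and one cost in $[0,1]$ per step, and with scores bounded by $\sigma$. Let the state include the agent's memory. Suppose that two copies of the process, started from any two states and driven by the same seeds, meet within $\tau$ steps with probability at least $1/2$.

A resampled seed then has an effect $t$ steps later with probability $O(2^{-t/\tau})$. So Condition~\ref{cond:fade} holds with $\kappa=O(\tau)$. The same is true if the copies never meet, provided that their costs and normalized scores approach each other at this rate in mean square. By Corollary~\ref{cor:fade}, $\hG/n$ is an unbiased estimate of the gradient of the undiscounted average cost, with variance
\[
O\big(\sigma^2\tau^3(\tau+\log^2n)/n\big).
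\]
The estimator is not told $\tau$ and never sees the state. If the assumption fails, it is still unbiased.

\paragraph{Interacting agents.} Suppose agents occupy an unknown network of bounded polynomial growth. Suppose also that the effect of a seed on bounded costs and scores decays exponentially, in mean square, with distance in time and in the network. Then $\kappa$ is a constant, and the variance is $O(\sigma^2N\log^2n)$. The same $O(\log^2n)$ replays serve every agent at every time step.

\subsection{Attention, Memory and Logic}

\paragraph{Hard attention and memory.} On the main run, trace a cost backward through the inputs that each operation actually read, including the addresses it used. Resampling a node that the trace does not reach leaves the cost unchanged. If every trace reaches at most $k$ score nodes, then Corollary~\ref{cor:sparse} applies, even when every memory write is an ancestor of every later read.

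\paragraph{Shallow Boolean circuits.} Let the score nodes be the independent signs of Section~\ref{sec:simple}. Let the only cost $f(x)\in\{\pm1\}$ be computed by a circuit of AND, OR and NOT gates with size $S$ and constant depth $d$. Write $\lambda(x)$ for the number of coordinates whose flip changes $f(x)$. Both $\Phi$ and $\E\|\Gs\|^2$ are at most $4\,\E\lambda^2$.

The function $\lambda f$ has Fourier coefficients $|A|\hat f(A)$, so $\E\lambda^2=\sum_A|A|^2\hat f(A)^2$. Tal \cite{tal} proved that $\sum_{|A|\ge t}\hat f(A)^2\le2\cdot2^{-t/O(\log S)^{d-1}}$ for all $t$. It follows that
\[
\Var\hG=O\big(\log^2n\,(\log S)^{2d-2}\big).
\]
For comparison, the estimator \eqref{eq:sf} with the mean cost as its baseline has variance at least $(n-1)\Var f$.

\end{document}
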